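# Walk faster and stay on the graph: How many parallel rounds a valid walk needs in masked diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Cho, Kumar, Sanghavi and Sarkar proposed random walks on graphs as a test bed for parallel sampling in masked diffusion models (MDMs). They score a sampler by its *coherence*, the probability of producing a valid walk, and by the error in its transition frequencies. Their bisection sampler is exact in about $\log_2L$ rounds for walks of length $L$. We determine how many rounds the two scores require. We consider first-order lazy walks on undirected graphs with $\mathrm{poly}(L)$ vertices, exact conditional marginals, and samplers that draw the tokens of a block independently and never remask. On every such graph, a fixed schedule attains coherence $1-o(1)$ and transition error $o(1)$ in $(\frac12+o(1))\log_2L$ rounds. On every such tree, $O(\sqrt{\log L})$ rounds suffice. Both bounds are optimal in the worst case, the first in its leading constant and the second up to a constant factor, even for adaptive randomized policies that know the graph. The upper bounds are asymptotic. They cover unconditional generation and endpoints drawn from the walk, and they do not recover the full law of the walk.

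## 1 Introduction

An MDM generates a sequence in rounds. Each round calls the denoiser once, selects a block of masked positions, and fills them independently from their conditional marginals. Large blocks save calls, but tokens drawn together may contradict one another.

Bansal et al. [1] study this tradeoff on walks in a hidden graph, where every contradiction can be detected. Their bisection sampler reveals the midpoint of each masked interval and is exact by the Markov property. Later work shows that logarithmic depth is necessary in general if one wants the full law. For generic chains, zero error requires $\lceil\log_2(L+1)\rceil$ rounds [2, 3]. For the Bernoulli walk, deterministic adaptive rules need $\Omega(\log L)$ rounds at every fixed forward-KL budget [2].

The benchmark of [1] measures two weaker things, validity and transition frequencies. These lower bounds do not apply to them, because two dependent tokens drawn independently may still be joined by a valid walk. The known way to beat bisection places nearly independent anchors first [2], which does not help when the walk is shorter than its mixing time. We therefore ask:

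*How many rounds does it take to generate a valid walk with the right transition frequencies, with no assumption on mixing?*

**Contributions.** The following statements assume exact marginals, no remasking, and the lazy walk of [1] on a connected undirected graph. The first three concern unconditional generation on $\mathrm{poly}(L)$ vertices.

**1. Half of bisection on general graphs.** A fixed schedule with $\frac12\log_2L+O(\log\log L)$ rounds has coherence $1-o(1)$ and transition error $o(1)$ on every graph (Theorem 3).

**2. The square root of bisection on trees.** A fixed schedule with $O(\sqrt{\log L})$ rounds has the same guarantees on every tree (Theorem 4).

**3. Matching lower bounds for all policies.** There are graphs on which $(\frac12-\delta)\log_2L$ rounds, and trees on which $c\sqrt{\log L}$ rounds, force coherence $\exp(-L^{\Omega(1)})$ (Theorems 1(a) and 2). These bounds allow adaptivity, randomization and full knowledge of the graph.

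**4. No saving for adversarial endpoints.** For a particular pair of endpoints in a graph with $L^{O(\log\log L)}$ vertices, using one round fewer than bisection forces coherence $o(1)$ (Theorem 1(b)).

## 2 Preliminaries on graph walks and unmasking policies

Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ vertices, and put $\mu(x)=\deg(x)+1$. As in [1], the lazy walk has $P(x,y)=1/\mu(x)$ when $y=x$ or $y$ is adjacent to $x$. Its stationary law is $\pi\propto\mu$. The target $\nu$ is the law of $X_{1:L}$, $L\ge 2$, under an arbitrary initial law. In endpoint-conditioned generation, $X_1$ and $X_L$ are revealed at the start.

An *$R$-round policy* selects a block of masked positions in each round and always finishes within $R$ rounds. Its choices may depend on $G$, the history and private randomness. Revealed tokens never change.

**Assumption 1 (Exact marginals).** At every context of positive probability, the selected tokens are drawn independently from their conditional marginals under $\nu$. At other contexts they are arbitrary vertices.

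This assumption is in force throughout.

**Metrics.** Let $\widetilde X$ be the output and $\omega(x,y)=\frac1{L-1}\sum_{i<L}\Pr(\widetilde X_i=x,\widetilde X_{i+1}=y)$. Write $\omega(x)=\sum_y\omega(x,y)$. The population versions of the two scores in [1] are
$$\mathrm{coh}=\Pr\big(\nu(\widetilde X)>0\big),\qquad \mathrm{TV}_1=\tfrac12\sum_{x,y}\big|\omega(x,y)-\omega(x)P(x,y)\big|.$$

**Gaps.** Two consecutive revealed positions at distance $T$, holding $u$ and $v$, form a *gap* $(u,v,T)$. It is *feasible* if $\mathrm{dist}(u,v)\le T$. The marginal at offset $t$ in a feasible gap is
$$\gamma_t(x)=\frac{P^t(u,x)P^{T-t}(x,v)}{P^T(u,v)}.\tag{1}$$
Reversibility gives $P^{2j}(y,y)\ge\pi(y)$, and hence $P^{2j+1}(y,y)\ge P(y,y)\pi(y)\ge n^{-2}$. Waiting at a vertex is therefore cheap:
$$P^T(x,y)\ \ge\ n^{-2}\,\Pr\nolimits_x(\text{hit }y\text{ by time }T)\ \ge\ n^{-2}P^t(x,y)\qquad(t\le T).\tag{2}$$

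## 3 Lower bounds via graph structure

We give two graph families on which every fast policy fails. Theorems 1(a) and 2 hold for every initial law, and also for every feasible pair of prescribed endpoints. Since $\mathrm{KL}(\nu\,\|\,\mathrm{law}(\widetilde X))\ge-\ln\mathrm{coh}$, they also force polynomially large forward KL.

### 3.1 Diamond graph: half of bisection is necessary

**Definition 1.** Fix $h\ge1$ and $b\ge2$. A vertex of the diamond graph $\mathcal D(h,b)$ consists of a height $y\in\{0,\dots,2^h\}$ and a label $a_j\in[b]$ for each level $j\in[h]$ with $2^j\nmid y$. Two vertices are adjacent if their heights differ by one and their labels agree wherever both are defined. The vertices at heights $0$ and $2^h$ are the *poles*.

Equivalently, start from one edge and, $h$ times, replace every edge by $b$ parallel paths of length two. The graph has at most $(2b)^h$ vertices.

**Theorem 1.**

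(a) For every $\delta\in(0,\frac12)$ and all sufficiently large $L$, there is a diamond graph with $L^{O_\delta(1)}$ vertices on which every policy with at most $(\frac12-\delta)\log_2L$ rounds has $\mathrm{coh}\le\exp(-L^\delta)$.

(b) Let $L=2^h+1$ and prescribe the poles of $\mathcal D(h,b)$ as endpoints. Bisection is exact in $h$ rounds, while every $(h-1)$-round policy has $\mathrm{coh}\le h/b$.

Suppose a gap must cross a sub-diamond of length $2^j$. However many tokens are revealed in it, independent draws tend to choose different branches. Some new gap must then cross a sub-diamond of length $2^{j-1}$, so a round removes only one level. A walk of length $L$ travels distance about $\sqrt L$, which gives $\frac12\log_2L$ levels. The proof is in Appendix C.

### 3.2 Multiscale tree: $\sqrt{\log L}$ rounds are necessary

**Definition 2.** Fix $k$ and put $D=2^{k+2}$. The tree $\mathcal T(k)$ has a root $o$ adjacent to a set $\Omega$ of $N=D^{5k+5}$ leaves. For each $j\in[k]$ it has a path $o=w_0,w_1,\dots,w_{D+1}$, called *spine $j$*. Different spines share only $o$. Each *hub* $w_1,\dots,w_D$ of spine $j$ has $D$ further neighbors, and each of those has $D^{5j+1}$ leaves.

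**Theorem 2.** There is $c>0$ such that the following holds for all sufficiently large $L$ and $k=\lfloor c\sqrt{\log_2L}\rfloor$. The tree $\mathcal T(k)$ has at most $L$ vertices, and every $k$-round policy on it has $\mathrm{coh}\le\exp(-\sqrt L)$.

A tree offers no choice of route, so the obstruction is timing. A policy that shrinks gaps by a factor of at most $D^5$ per round needs $k$ rounds to pass through all the scales. A policy that shrinks them faster risks a gap in which some spine must be crossed at full speed. Such a crossing may contain a single lazy step, and locating that step safely takes about $\log_2D\approx k$ rounds. Appendix D gives the proof.

## 4 A family of multisection samplers

One family of schedules attains both lower bounds.

> **Algorithm 1: Multisection$(m,r)$**, for $m^r\le L-1$.
> 1. Reveal $X_1$. In the next round, reveal $X_L$.
> 2. In each of the next $r$ rounds, cut every gap into $m$ parts whose lengths differ by at most one, revealing all cut points at once.
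> 3. Fill the remaining gaps by bisection, in parallel.

The algorithm uses at most $2+r+\lceil\log_2((L-1)/m^r)\rceil$ rounds and is exact when $r=0$. Step 2 deliberately reveals dependent tokens together. The next lemma shows that both scores survive if the resulting gaps are not too hard to cross.

Below, $0<\varepsilon\le\frac12$ and $\Lambda=\ln(nL/\varepsilon)$.

**Lemma 1.** Suppose that, with probability at least $1-\varepsilon$, every gap left after Step 2 satisfies $P^T(u,v)\ge e^{-\varepsilon^2T}$. Then $\mathrm{coh}\ge1-\varepsilon$ and $\mathrm{TV}_1\le2\varepsilon$.

**Theorem 3 (All undirected graphs).** There are $m,r$ depending only on $n,L,\varepsilon$ for which Algorithm 1 uses
$$\tfrac12\log_2L+O(\log(\Lambda/\varepsilon))$$
rounds and has $\mathrm{coh}\ge1-\varepsilon$ and $\mathrm{TV}_1\le2\varepsilon$, for every connected $n$-vertex graph and every initial law.

**Theorem 4 (All trees).** There are $m,r$ depending only on $n,L,\varepsilon$ for which Algorithm 1 uses
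$$O\big(\sqrt{\log L}+\log(\Lambda/\varepsilon)\big)$$
rounds and has $\mathrm{coh}\ge1-\varepsilon$ and $\mathrm{TV}_1\le2\varepsilon$, for every $n$-vertex tree and every initial law.

Taking $\varepsilon=1/\log_2 L$ gives the bounds in the introduction. If the endpoints come from a held-out walk, as in [1], skip Step 1. The same guarantees then hold for the output law averaged over the endpoints.

Theorem 3 needs one cutting round, since a reversible walk stays within distance $O(\sqrt{L\Lambda})$ of its start (Appendix E). Theorem 4 uses $m\approx2^{\sqrt{\log_2L}}$. Its difficulty is that the contexts are atypical for $\nu$ from the first cut onward. We define a *load* that measures how hard a gap is to cross, and show that an $m$-fold cut multiplies our bound on it by at most $6$ (Appendix F).

**The two scores do not certify the law.** Take a path with $3L$ vertices and start at its middle. Two adjacent first-round cut points near position $L/2$ differ by order $\sqrt L$ under Algorithm 1, but by order $\sqrt{L/m}$ under $\nu$. A sampler can thus do well on both scores while being easy to distinguish from the walk.

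## 5 Conclusion and future directions

With exact marginals and no remasking, the two scores of [1] require half the rounds of bisection on worst-case undirected graphs of polynomial size. On worst-case trees of polynomial size they require $\Theta(\sqrt{\log L})$ rounds. The constants in the upper bounds are large, and we claim no speedup at the lengths used in the experiments of [1]. Our hard instances have large degrees, so bounded-degree trees remain open. We also leave open the corresponding bounds for higher-order walks and for the conditional TV score of [1].

## References

[1] V. Bansal, C. Cho, S. Kumar, S. Sanghavi, P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976.

[2] C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505.

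[3] T. Y. Tsui, J. Gu, L. Liu. The lattice of transition laws. arXiv:2610.11216.

[4] O. Luxembourg, H. Permuter, E. Nachmani. Plan for speed: Dilated scheduling for masked diffusion language models. 2025.

[5] G. Feng et al. Theoretical benefit and limitation of diffusion language model. 2025.

[6] S. Zhang et al. Generation order and parallel decoding in masked diffusion models: An information-theoretic perspective. arXiv:2602.00286.

[7] R. Webb, A. Shidani, A. Bizeul, D. Busbridge. Limits of confidence in diffusion. arXiv:2609.20581.

[8] N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869.

[9] H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.

[10] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.

[11] A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 2004.

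[12] T. Gingrich, J. Horowitz. Fundamental bounds on first passage time fluctuations for currents. *Phys. Rev. Lett.*, 2017.

[13] S. Willerton. On the magnitude of spheres, surfaces and other homogeneous spaces. *Geom. Dedicata*, 2014.

[14] R. Basu, J. Hermon, Y. Peres. Characterization of cutoff for reversible Markov chains. arXiv:1409.3250.

[15] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

---

**Appendix organization.** Appendix A discusses related work. Appendix B contains the tools shared by the lower bounds, which are proved in Appendices C and D. Appendices E and F prove the upper bounds.

## A Related work

**Depth of parallel unmasking.** The closest work is by Wen et al. [2], who minimize expected rounds over deterministic adaptive rules under a forward-KL budget. They obtain $\Theta(\log L)$ for the Bernoulli walk, with leading constant $\frac13$ in the lower bound, and $\log_2\log_2L+O(1)$ for a fixed mixing binary chain. Tsui et al. [3] identify zero-error depth with treedepth under a dependence assumption. Our lower bounds use a hard cap on rounds. They cover randomized policies and rule out even a small probability of validity.

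**Coarse-to-fine schedules.** The shape of Algorithm 1 is familiar. Dilated schedules appear in [4], and a grid followed by bisection appears in [2, 3]. Those analyses rely on weak dependence among tokens revealed together. Ours allows strong dependence.

**Validity and fidelity.** Feng et al. [5] show that the cost of the standard MDM sampler depends on whether one measures perplexity or sequence correctness. Zhang et al. [6] and Webb et al. [7] also distinguish validity from distribution matching. Samplers that verify or revise tokens [8, 9] lie outside our lower bounds.

**Tools.** We use the Carne–Varopoulos bound [10] and the diamond graphs of metric embedding theory [11]. Concentration of hitting times on trees is used in [14]. Lemma 7(c) is modeled on the thermodynamic uncertainty relation for first-passage times [12], and our proof of it uses the weight measure of an interval [13].

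## B Tools for the lower bounds

Revealing a set $B$ of positions inside a gap $\Gamma=(u,v,T)$ splits it into *children*. If $B=\emptyset$, the only child is $\Gamma$. Put $c_r(\Gamma)=0$ for infeasible $\Gamma$, and otherwise
$$c_0(\Gamma)=\mathbf 1\{T=1\},\qquad c_r(\Gamma)=\max_B\ \mathbb E\prod_{\text{children }\Gamma'}c_{r-1}(\Gamma').$$
Then $0\le c_{r-1}\le c_r\le1$.

Given any history with $r$ rounds left, the probability of a coherent output is at most $\prod_\Gamma c_r(\Gamma)$ over the current gaps. This follows by induction on $r$. A null context has no coherent completion. At any other context, given the block, tokens in different gaps are independent, and gaps created outside the old ones contribute factors at most $1$.

We will use the following consequence of the definition. If, for every $B$, some child has $c_{r-1}\le1-\beta$ with probability at least $\alpha$, then $c_r(\Gamma)\le1-\alpha\beta$.

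**Lemma 2 (Amplification).** Fix integers $R,T_0\ge1$ and $0<\beta\le\frac12$. Call a newly revealed position *remote* if it is at distance at least $T_0$ from $1$, from $L$ and from all positions revealed earlier. Suppose that, for every context of positive probability and every block, each resulting gap with a remote right end satisfies $\mathbb E\,c_{R-1}(\Gamma)\le1-\beta$. Then every $R$-round policy has
$$\mathrm{coh}\le2\exp\!\Big(-\frac{\beta L}{4R^2T_0}\Big).$$

*Proof.* By induction on rounds, every position is within $R(T_0-1)$ of a remote position or of $\{1,L\}$. So every run has at least $L/(2RT_0)-1$ remote positions, and some round has at least $L/(2R^2T_0)-1$ of them.

Condition on the history and the block at the first such round. The gaps ending at its second, fourth, sixth, … remote positions have disjoint ends, so they are independent. There are at least $L/(4R^2T_0)-1$ of them. The product bound and $e^\beta\le2$ finish the proof. ∎

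**Lemma 3 (Distant positions).** Suppose every nontrivial eigenvalue of $P$ has modulus at most $1-1/K$. Consider a masked position at distance at least $3K\ln n$ from position $1$ and from all revealed positions. Its marginal lies between $\pi/9$ and $9\pi$.

*Proof.* The standard spectral estimate [15, Chapter 12] gives $|P^t(x,y)/\pi(y)-1|\le n^2e^{-t/K}\le\frac12$ for $t\ge3K\ln n$. The marginal is thus proportional to $\pi(x)$ times two factors in $[\frac12,\frac32]$, one for each side. ∎

## C A graph where half of bisection is optimal

We first define the *level-$j$ cell* $C_j(x)$ of a vertex $x$ of height $y$. If $2^j\mid y$, put $C_j(x)=\{x\}$. Otherwise $y$ lies strictly between consecutive multiples $y_-<y_+$ of $2^j$. Then $C_j(x)$ consists of the vertices with height in $[y_-,y_+]$ whose labels above level $j$ agree with those of $x$, where defined.

Such a cell has one *pole* at each of the heights $y_\pm$, and its other vertices are *interior*. All neighbors of interior vertices lie in the cell. Hence permuting the values of $a_j$ on the interior of one cell is an automorphism.

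Call a gap *$j$-separated* if $C_j(u)\cap C_j(v)=\emptyset$.

**Lemma 4.** An $(r+1)$-separated gap has $c_r\le1-(1-1/b)^r$.

*Proof.* The ends of a $1$-separated gap are distinct and nonadjacent, so $c_0=0$. It remains to show that, for $j\ge2$ and any block, a feasible $j$-separated gap has a $(j-1)$-separated child with probability at least $1-1/b$.

Let $p(x)=x$ if $2^j$ divides the height of $x$. Otherwise let $p(x)$ be the pole of $C_j(x)$ nearer in height, with ties going to the lower pole. The only vertex of $C_{j-1}(x)$ that can have height divisible by $2^j$ is $p(x)$.

List the revealed tokens in order as $u=x_0,x_1,\dots,x_\ell=v$. Since $p(u)\in C_j(u)$ and $p(v)\notin C_j(u)$, there is a first $i$ with $p(x_i)\in C_j(u)$ and $p(x_{i+1})\notin C_j(u)$.

Suppose $C_{j-1}(x_i)$ and $C_{j-1}(x_{i+1})$ meet. They then share a vertex whose height is divisible by $2^{j-1}$. That height is not divisible by $2^j$, because $p(x_i)\ne p(x_{i+1})$. So $x_i$ and $x_{i+1}$ are interior to a common level-$j$ cell $C$ and have the same label $a_j$. The cell $C$ meets $C_j(u)$ without being contained in it. It therefore equals neither $C_j(u)$ nor $C_j(v)$, and neither $u$ nor $v$ is interior to it.

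Now condition on the heights of the new tokens and on all their labels except those at level $j$. This determines $i$. It also determines whether $x_i,x_{i+1}$ are interior to a common cell whose interior avoids $u$ and $v$. If they are, the automorphisms of that cell preserve the marginals (1), so the two labels $a_j$ are independent and uniform. They agree with probability $1/b$. ∎

*Proof of Theorem 1.* The poles of $\mathcal D(h,b)$ are $h$-separated, so Lemma 4 gives (b).

For (a), we first bound the spectrum. Each string in $[b]^h$ defines a pole-to-pole path of length $2^h$, and these paths partition the edges. A vertex $x$ lies on at least $\deg(x)/2\ge\mu(x)/3$ of them. If $f$ vanishes at the lower pole, Cauchy–Schwarz on each path gives
$$\sum_x\mu(x)f(x)^2\le3\cdot4^h\sum_{\text{edges }xy}(f(x)-f(y))^2 .$$
So the second eigenvalue is at most $1-1/(3\cdot4^h)$.

Every edge $xy$ has an end $y$ of degree two, and $f(x)^2+f(y)^2\le2(f(x)+f(y))^2+3f(y)^2$ for any $f$. Summing over edges gives
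$$\sum_x\mu(x) f(x)^2\le\tfrac72\Big[\sum_{\text{edges }xy}(f(x)+f(y))^2+2\sum_xf(x)^2\Big]=\tfrac72\langle f,(I+P)f\rangle_\mu .$$
So all eigenvalues are at least $-5/7$, and Lemma 3 applies with $K=3\cdot4^h$.

Let $R=\lfloor(\frac12-\delta)\log_2L\rfloor$, $h=R+8$ and $T_0=\lceil9\cdot4^h\ln n\rceil$. Choose $b=b(\delta)$ with $1-1/b\ge2^{-\delta}$. Then $n=L^{O_\delta(1)}$.

A gap that is not $R$-separated has end heights within $2^{R+1}$ of each other. Each height has stationary mass at most $\frac32\cdot2^{-h}$. A remote token is independent of its left neighbor and has law at most $9\pi$. Its gap therefore fails to be $R$-separated with probability at most $9\cdot5\cdot2^R\cdot\frac32\cdot2^{-h}<\frac12$.

By Lemma 4, Lemma 2 applies with $\beta=\frac12(1-1/b)^R\ge\frac12L^{-\delta/2}$. Since $4^R\le L^{1-2\delta}$, we get $\beta L/(4R^2T_0)\ge L^{3\delta/2}/O_\delta(\log^3L)$, which proves (a). ∎

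## D A tree where $\sqrt{\log L}$ rounds are necessary

Throughout, $G=\mathcal T(k)$ with $k$ large, so $n\le2N=2^{O(k^2)}$. Hubs have $\mu=D+3$. The branch of $G-o$ containing spine $j$ has total $\mu$-mass $W_j\le4D^{5j+3}$.

Reversibility gives $P^t(o,x)\le\mu(x)/\mu(o)$. So a walk started in $\Omega$ lies in $\Omega\cup\{o\}$ with probability at least $\frac45$ at each time. From that set, the next step lands in $\Omega$ with probability at least $\frac12$. For $u,v\in\Omega$ it follows that
$$P^t(u,\Omega)\ge\tfrac25\ \ (t\ge0),\qquad P^t(u,o)\ge\tfrac15\ \ (t\ge1),\qquad \tfrac1{10N}\le P^t(u,v)\le2^{-t}+\tfrac2N\ \ (t\ge2).\tag{3}$$

### D.1 Crossing a spine at full speed

A *ramp* on spine $j$ is a gap $(u,w_q,T)$ with $1\le q\le D$, of one of two kinds:

1. $u\in\Omega$ and $q+2\le T\le D^{5j}$. In this case put $p=0$.
2. $u=w_p$ with $0\le p<q$, and $T=q-p+1$.

Its *size* is $d=q-p-1$.

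**Lemma 5.** A ramp with $d+3\ge2^{r+2}$ has $c_r\le1-D^{-4r}$.

*Proof.* Index positions by their distance $i$ from the right end. For $0\le i\le d$, call the token *late* if it is $w_{q-i}$. For $1\le i\le T$, call it *early* if it is $w_{q-i+1}$ (when $i\le q+1$) or lies in $\Omega$ (when $i\ge q+2$). The right end is late and the left end is early. We claim that each of these events has marginal probability at least $D^{-2}$.

In a ramp of the second kind, the walk follows the spine with exactly one lazy step. That step occurs at $w_c$ with probability proportional to $1/\mu(w_c)$, so each hub among $w_p,\dots,w_q$ has probability at least $1/(D+1)$. A lazy step at $w_{p+1}$ gives all the late events, and one at $w_q$ gives all the early events.

In a ramp of the first kind, put $\kappa=\prod_{c=1}^qP(w_{c-1},w_c)$. A walk from a hub returns to it within $T$ steps with probability at most $3/(D+3)+T/D^{5j+1}\le4/D$. So the closed walks of length at most $T$ at a hub have total probability weight at most $(1-4/D)^{-1}$. Decomposing at the last visits to $w_0,\dots,w_{q-1}$ gives
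$$P^T(u,w_q)\le\kappa(1-4/D)^{-D}\le e^5\kappa.$$
For the late events, consider walks that are at $o$ at time $T-q$ and then go straight to $w_q$. By (3) they have weight at least $\kappa/5$. For the early event at $i$, consider walks that are at $o$ at time $T-q-1$, go straight to $w_q$ and stay there once. If $i\ge q+2$, also require them to be in $\Omega$ at time $T-i$. They have weight at least $\frac25\cdot\frac15\cdot\kappa/(D+3)$. This proves the claim for large $D$.

We now induct on $r$. For $r=0$ we have $T\ge3$, so $c_0=0$. For $r\ge1$ we have $d\ge5$. Fix a block.

If the block contains two indices in $[1,d]$, take consecutive ones $i'<i$. With probability at least $D^{-4}$, index $i'$ is early and index $i$ is late. The two tokens are then at distance $i-i'+1$, so this child is infeasible.

Otherwise there are consecutive revealed indices $i'<i$, possibly ends of the gap, with $i'\le d$ and $\min(i,d+1)-i'\ge(d+1)/2$. With probability at least $D^{-4}$, index $i'$ is late and index $i$ is early. If $i\le q+1$, this child is a ramp of the second kind and size $i-i'-2$. If $i\ge q+2$, it is a ramp of the first kind and size $d-i'$. In both cases its size $d'$ satisfies $d'+3\ge(d+3)/2$. ∎

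It follows that for every $T\le D^{5j}$ there is $w\in\{w_{D-1},w_D\}$ on spine $j$ with
$$c_k(u,w,T)\le1-D^{-4k}\quad\text{for all }u\in\Omega.\tag{4}$$
Indeed, if $T\le D$ then $w_D$ gives an infeasible gap. Otherwise $w_{D-1}$ gives a ramp of size $D-2$.

### D.2 Descending through the scales

**Lemma 6.** If $u,v\in\Omega$, $0\le j\le k$ and $T\ge D^{5j+5}$, then $c_j(u,v,T)\le1-n^{-11}D^{-4k-4j}$.

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. By (3), $P^T(u,v)\le3/N$. Hence $\gamma_t(\Omega)\ge1/75\ge D^{-2}$ when $T-t\ge2$. Time reversal gives the same bound for the remaining offsets.

On spine $j$, a walk from $w_1$ hits $w_D$ before $o$ with probability $1/D$. Its expected time to hit $o$ is $W_j$. By Markov's inequality it hits $w_D$ within $2DW_j\le T/4-2$ steps with probability at least $1/(2D)$. Thus (2) gives $P^t(u,w)\ge n^{-5}$ for $t\ge T/4$ and $w\in\{w_{D-1},w_D\}$. Applying this to $v$ as well and using reversibility, $\gamma_t(w)\ge n^{-11}$ for $T/4\le t\le3T/4$.

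Fix a block, and consider a child whose interval contains $T/2$.

- If its length is at least $D^{5j}$, both its ends lie in $\Omega$ with probability at least $D^{-4}$, and induction applies.
- Otherwise both its ends are new and lie in $[T/4,3T/4]$. With probability at least $D^{-2}n^{-11}$, it is a gap as in (4). ∎

*Proof of Theorem 2.* For every $T\ge1$, some pair $(u,v)$ satisfies
$$c_{k-1}(u,v,T)\le1-n^{-11}D^{-8k}.\tag{5}$$
For $T\ge D^{5k}$ this is Lemma 6 with $j=k-1$. For smaller $T$ it is (4) on spine $k$.

Lemma 3 applies with $K=n^3$. Indeed, Cauchy–Schwarz along paths gives spectral gap at least $n^{-3}$, and $P(x,x)\ge1/n$ bounds the smallest eigenvalue by $-1+2/n$ from below. Call a masked position *free* if it is at distance at least $n^5$ from position $1$ and from all revealed positions. A free position takes each value with probability at least $n^{-2}$. By (5), a gap created by revealing two free positions has
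$$\mathbb E\,c_{k-1}\le1-\beta,\qquad\beta=n^{-15}D^{-8k}.$$

Next, for $r\le k$, every gap of length $T\ge4^rn^5$ has $c_r\le1-\beta$. This follows by induction on $r$, since a child containing $T/2$ either has length at least $T/4$ or has two ends that were free.

Put $T_0=2\cdot4^kn^5$. A gap with a remote right end either has length at least $4^kn^5$ or has two ends that were free. So Lemma 2 applies with $R=k$. It gives $\mathrm{coh}\le2\exp(-L\,2^{-Ck^2})$ for an absolute constant $C$. Choosing $c$ small enough proves the theorem. ∎

## E Deferred proofs for general graphs

*Proof of Lemma 1.* On the stated event all gaps are feasible, and bisection fills each with an exact bridge. This gives the coherence bound.

The expression defining $\mathrm{TV}_1$ is convex in $\omega$ and at most $1$. It therefore suffices to bound it by $\varepsilon$ for one bridge with $P^T(u,v)\ge e^{-\varepsilon^2T}$. The bridge is a Markov chain, say with kernels $K_t$. Its KL divergence from the unconditioned walk started at $u$ is $-\ln P^T(u,v)$. By the chain rule,
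$$\sum_{t<T}\mathbb E\,\mathrm{KL}\big(K_t(X_t,\cdot)\,\|\,P(X_t,\cdot)\big)\le\varepsilon^2T.$$
The inequalities of Pinsker and Jensen bound the average TV distance between these rows by $\varepsilon$. Convexity in $\omega$ completes the proof. ∎

*Proof of Theorem 3.* The Carne–Varopoulos bound [10] states that, for a reversible chain,
$$P^t(x,y)\le2\sqrt{\pi(y)/\pi(x)}\;e^{-\mathrm{dist}(x,y)^2/(2t)}.$$
With $\Delta=2\sqrt{L\Lambda}$, it gives $\nu(\mathrm{dist}(X_1,X_i)>\Delta)\le2n^{3/2}e^{-2\Lambda}\le\varepsilon/L$ for every $i$.

Let $T_*=\lceil3\Delta\Lambda/\varepsilon^2\rceil$. If $L-1<2T_*$, take $r=0$, which is exact. Otherwise take $r=1$ and $m=\lfloor(L-1)/T_*\rfloor$. In both cases there are at most $3+\lceil\log_2(2T_*)\rceil$ rounds, as claimed.

Suppose $r=1$. For each position $i$ revealed in the first three rounds, $(\widetilde X_1,\widetilde X_i)$ has its law under $\nu$. So with probability at least $1-\varepsilon$, all these tokens lie within $\Delta$ of $\widetilde X_1$. Every gap then has $\mathrm{dist}(u,v)\le2\Delta\le T_*\le T$. By (2), $P^T(u,v)\ge n^{-2\Delta-2}\ge e^{-\varepsilon^2T}$, and Lemma 1 applies. ∎

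## F Deferred proofs for trees

### F.1 The Green metric

Let $G$ be a tree with Laplacian $\mathcal L$, and let $M=\mathrm{diag}(\mu)$. For $s>0$ define
$$g_s(x,y)=(\mathcal L+sM)^{-1}(x,y)=\sum_{t\ge0}(1+s)^{-t-1}\frac{P^t(x,y)}{\mu(y)},$$
$$\psi_s(x,y)=-\ln g_s(x,y),\qquad\rho_s(x,y)=-\ln\frac{g_s(x,y)}{\sqrt{g_s(x,x)g_s(y,y)}}.$$
Primes denote derivatives in $s$. The series shows that $1/(1+s)\le\mu(x)g_s(x,x)\le1/s$.

**Lemma 7.** The function $\rho_s$ is nonnegative, symmetric and additive along paths. For fixed $x,y$:

(a) $\rho'$ and $\psi'$ are nonnegative and nonincreasing, while $s^2\rho'$ and $s^2\psi'$ are nondecreasing.

(b) $\rho'\le\psi'\le\rho'+1/s\le(1+\rho)/s$.

(c) $-\psi''\ge(\psi')^2/(1+\rho)$.

*Proof.* Let $f(s)$ be a diagonal entry of the inverse of a principal submatrix of $\mathcal L+sM$. By the spectral theorem, $f(s)=\sum_{i\le\ell}a_i/(s+\lambda_i)$ with $a_i>0$ and $0\le\lambda_1<\dots<\lambda_\ell$. So $f$ is convex on $(0,\infty)$, and its zeros $-z_i$ satisfy $\lambda_i<z_i<\lambda_{i+1}$. Hence
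$$(-\ln f)'=\sum_{i\le\ell}\frac1{s+\lambda_i}-\sum_{i<\ell}\frac1{s+z_i}=\int_I\frac{da}{(s+a)^2},\qquad I=\bigcup_{i<\ell}[\lambda_i,z_i]\cup[\lambda_\ell,\infty).$$
Thus $-\ln f$ has the properties in (a), and its derivative is at most $1/s$.

Let $F_s(x,y)=g_s(x,y)/g_s(y,y)=\mathbb E_x(1+s)^{-\tau_y}\le1$, where $\tau_y$ is the hitting time of $y$. By the strong Markov property, $F_s$ is multiplicative along paths. For an edge $xy$, let $S$ be the component of $x$ in $G-y$. On $S$, the function $F_s(\cdot,y)$ solves $(\mathcal L+sM)_S\,F=\mathbf 1_x$. So $F_s(x,y)$ has the form $f$ above, as does $g_s(x,x)$. The first assertion, (a) and (b) now follow from
$$\rho_s=-\tfrac12\ln F_s(x,y)-\tfrac12\ln F_s(y,x),\qquad\psi_s=\rho_s-\tfrac12\ln g_s(x,x)-\tfrac12\ln g_s(y,y).$$
The last inequality in (b) uses that $\rho$ is concave and nonnegative.

For (c), let $x=x_0,\dots,x_d=y$ be the path, and let $J(s)$ be the Schur complement of $\mathcal L+sM$ onto it. This matrix is tridiagonal, with off-diagonal entries $-1$ and
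$$J_{ii}=\deg(x_i)+s\mu(x_i)-\sum_{z}F_s(z,x_i),$$
where $z$ ranges over the neighbors of $x_i$ off the path. So $J_{ii}''\le0$. Moreover $(J^{-1})_{ij}=g_s(x_i,x_j)$, and the corner entry gives $\psi=\ln\det J$.

Put $\ell_i=J_{ii}'\,g_s(x_i,x_i)$ and $r_i=\rho_s(x,x_i)\in[0,\rho]$. Differentiating twice gives
$$\psi'=\sum_i\ell_i,\qquad-\psi''\ge\sum_{i,j}J_{ii}'J_{jj}'\,g_s(x_i,x_j)^2=\sum_{i,j}\ell_i\ell_je^{-2|r_i-r_j|}.$$
The kernel $e^{-2|a-a'|}$ is positive definite. Let $\xi$ be Lebesgue measure on $[0,\rho]$ plus an atom of mass $\frac12$ at each end. It has mass $1+\rho$, and $\int e^{-2|a-a'|}d\xi(a')=1$ for all $a\in[0,\rho]$. Cauchy–Schwarz for this kernel, applied to $\xi$ and $\sum_i\ell_i\delta_{r_i}$, gives (c). ∎

For $a\ge1$, Lemma 7 has the following consequences:
$$\rho_{as}\le a\rho_s,\qquad\rho_s\le\rho_{s/a}+as\rho_s',\tag{6}$$
$$1+\rho_{as}\le\sqrt{2a}\,(1+\rho_s),\qquad\psi'_{as}\le\sqrt{2/a}\;\frac{1+\rho_s}{s},\tag{7}$$
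$$\frac1{\psi'_{2s}}\ge\frac1{\psi'_s}+\frac{s}{1+\rho_{2s}}.\tag{8}$$
For (6), use concavity, and integrate $\rho'_\sigma\le s^2\rho'_s/\sigma^2$ over $[s/a,s]$. For (7), parts (b) and (c) show that $(1+\rho)\psi'$ is nonincreasing. So on $[s,as]$ the derivative of $(1+\rho)^2$ is at most $2(1+\rho_s)^2/s$. This gives the first bound, and (b) gives the second. For (8), integrate $(1/\psi')'\ge1/(1+\rho)$.

### F.2 The load of a gap

Let $Q_s^{xy}$ be the probability law on $t\ge0$ proportional to $(1+s)^{-t}P^t(x,y)$. Its mean is $(1+s)\psi'_s(x,y)-1$. As $s$ increases, this mean decreases strictly from $\infty$ to $\mathrm{dist}(x,y)$. So a gap with $T>\mathrm{dist}(u,v)$ has a unique *price* $s$ at which $Q_s^{uv}$ has mean $T$.

Fix an integer $m\ge1000\Lambda$, so that $m\ge2000$, and put $A=m^3$. The *load* of a gap with price $s$ is $\rho_{s/A}(u,v)$. A gap is *$\Phi$-light* if $T>\mathrm{dist}(u,v)$ and its load is at most $\Phi$. By monotonicity, a gap is $\Phi$-light whenever some $\sigma$ satisfies
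$$(1+\sigma)\psi'_\sigma(u,v)\le T\qquad\text{and}\qquad\rho_{\sigma/A}(u,v)\le\Phi.\tag{9}$$

Call a token *plausible* if its marginal probability is at least $e^{-\Lambda}$. The two ends of a gap are plausible at offsets $0$ and $T$. Write $\bar x$ for the vertex of the $u$–$v$ path nearest to $x$.

**Lemma 8 (Side excursions).** Let $x$ be plausible at some offset $t$ of a feasible gap $(u,v,T)$. Then $1+\rho_\sigma(x,\bar x)\le m\sqrt{\sigma T}$ for all $\sigma\ge1/T$.

*Proof.* Since $(1+1/T)^{T+1}\le4$, any two vertices satisfy
$$\sum_{j\le T}P^j(z,z')\le4n\,g_{1/T}(z,z')\le4nT\,e^{-\rho_{1/T}(z,z')}.\tag{10}$$
Walks from $u$ to $x$ and from $x$ to $v$ pass through $\bar x$. So (2) gives
$$P^t(u,x)\le n^2P^t(u,\bar x)\sum_{j\le T}P^j(\bar x,x),\qquad P^{T-t}(x,v)\le n^2P^{T-t}(\bar x,v).$$
Therefore $e^{-\Lambda}\le\gamma_t(x)\le4n^5Te^{-\rho_{1/T}(x,\bar x)}$, and $1+\rho_{1/T}(x,\bar x)\le8\Lambda$. Now apply (7). ∎

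The next lemma says that when the price is high, a plausible token is close to where it is expected along the path.

**Lemma 9 (Concentration).** Suppose the price satisfies $s\le m^{-5}$ and $H:=sT\ge m^{27}$. Put $\eta=m^{-6}$. If $x,y$ are plausible at offsets $t$ and $t+T'$, then $\psi'_s(x,y)\le T'+6\eta T$.

*Proof.* Lemmas 7(b) and 8 give $\rho'_s(x,\bar x)+1/s\le mT/\sqrt H\le\eta T$, and likewise for $y$. Hence
$$0\le\psi'_s(u,x)-\rho'_s(u,\bar x)\le\eta T.\tag{11}$$
In particular, $\psi'_s(u,v)$ and $\psi'_s(u,x)$ are both at most $2T$.

*A tail bound.* Consider either pair $(u,v)$ or $(u,x)$. For $\sigma\in[s/2,2s]$, Lemma 7(a) gives $\psi'_\sigma\le8T$ and $-\psi''_\sigma\le2\psi'_\sigma/\sigma$. So the variance of $Q_\sigma$ is at most $(1+\sigma)^2(-\psi''_\sigma)\le50T/s$. Tilting $Q_s$ by $e^{\lambda t}$ with $|\lambda|\le s/4$ produces such a $Q_\sigma$. The centered log-moment generating function of $Q_s$ is thus at most $25\lambda^2T/s$ on that range. Taking $\lambda=\pm\alpha s/50$ gives, for $0<\alpha\le1$,
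$$Q_s\big(|t-\text{mean}|\ge\alpha T\big)\le2e^{-\alpha^2H/100}.\tag{12}$$

*A lower bound on $Q_s^{uv}(T)$.* By Markov's inequality, $Q_s^{uv}([0,T])\ge1/(T+1)\ge1/L$. With $\alpha=\zeta:=m^{-13}$, the right side of (12) is at most $1/(2L)$. So some integer in $(T-\zeta T,T]$ has mass at least $1/(2L^2)$. By (2),
$$Q_s^{uv}(T)\ge\frac{e^{-\zeta H}}{2n^2L^2}.$$

*Locating $x$.* The triangle inequality for $\rho_s$ gives $g_s(u,x)g_s(x,v)\le g_s(u,v)g_s(x,x)$. Therefore
$$\gamma_t(x)=(1+s)\mu(x)\frac{g_s(u,x)g_s(x,v)}{g_s(u,v)}\cdot\frac{Q_s^{ux}(t)\,Q_s^{xv}(T-t)}{Q_s^{uv}(T)}\le2n^2L^3e^{\zeta H}Q_s^{ux}(t).$$
Suppose $t$ were at least $\eta T$ away from the mean of $Q_s^{ux}$. Since $\eta^2/100\ge2\zeta$, (12) would give $\gamma_t(x)\le4n^2L^3e^{-\zeta H}<e^{-\Lambda}$, contradicting plausibility. Together with (11), this yields
$$\Big|\rho'_s(u,\bar x)-\frac{t+1}{1+s}\Big|\le2\eta T.$$

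The same holds for $y$ at offset $t+T'$. By additivity, $\rho'_s(\bar x,\bar y)\le T'+4\eta T$. The two side excursions and the term $1/s$ in Lemma 7(b) add at most $2\eta T$. ∎

**Lemma 10 (One cutting round).** Let $(u,v,T)$ be $\Phi$-light, with $\Phi\ge m^{30}$ and $T\ge m^9\Phi$.

(a) $P^T(u,v)\ge e^{-2A\Phi}$.

(b) If $x,y$ are plausible at offsets $t$ and $t+T'$ with $T'\ge T/(2m)$, then $(x,y,T')$ is $6\Phi$-light.

*Proof.* Let $s$ be the price and $H=sT$. By (6), $\rho_s(u,v)\le A\Phi$. Lemma 7(b) then gives $T+1\le(1+s)\,2A\Phi/s$. Hence $H\le4A\Phi$ and $s\le m^{-5}$.

(a) By Markov's inequality, some $t\le T$ has $Q_s^{uv}(t)\ge L^{-2}$. Also $g_s(u,v)\ge e^{-A\Phi}/(2n)$. So (2) gives $P^T(u,v)\ge e^{-A\Phi}/(2n^3L^2)\ge e^{-2A\Phi}$.

(b) We have $\rho'_s(u,v)\le2T$. Concavity and (6) give $\rho_\sigma(u,v)\le\Phi+2AH+2\sigma T$ for all $\sigma>0$. With Lemma 8, for $\sigma\ge1/T$,
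$$1+\rho_\sigma(x,y)\le\rho_\sigma(u,v)+2m\sqrt{\sigma T}\le\Phi+2AH+2\sigma T+2m\sqrt{\sigma T}.\tag{13}$$

*Case 1: $H\le\Phi/A$.* By (13), $1+\rho_{\Phi/T}(x,y)\le6\Phi$. Take $\sigma=A\Phi/T\le1$. By (7),
$$(1+\sigma)\psi'_\sigma(x,y)\le12\sqrt{2/A}\;T\le\frac{T}{2m}\le T'.$$
So (9) holds for the child with $6\Phi$.

*Case 2: $H>\Phi/A$.* Now $H\ge m^{27}$. Take $\sigma=2s$. The first inequality in (13), together with (6), gives
$$\rho_{2s/A}(x,y)\le2\Phi+2m\sqrt{8\Phi}\le6\Phi.$$
The second inequality in (13) gives $1+\rho_{2s}(x,y)\le4AH$. By (8) and Lemma 9,
$$\frac1{\psi'_{2s}(x,y)}\ge\frac1{T'+6\eta T}+\frac1{4AT}\ge\frac1{T'}+\frac1T\Big(\frac1{4m^3}-\frac{24}{m^4}\Big)\ge\frac{1+2s}{T'}.$$
The last step uses $2s/T'\le4/(m^4T)$. Again (9) holds. ∎

### F.3 Proof of Theorem 4

Take $m=\lceil\max\{2^{\sqrt{\log_2L}},1000\Lambda\}\rceil$ and $\Phi_j=6^jm^{30}$. Let $r$ be the largest integer $r\ge0$ with
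$$\lfloor(L-1)/m^r\rfloor\ge m^9\Phi_r/\varepsilon^2.$$
If there is none, take $r=0$. The algorithm is then exact and uses $O(\log(m/\varepsilon))$ rounds.

Otherwise $r\le\sqrt{\log_2L}$, and maximality gives $\log_2((L-1)/m^r)=O(r+\log(m/\varepsilon))$. This proves the bound on rounds. After $j\le r$ cutting rounds, every gap has length at least $m^9\Phi_j/\varepsilon^2$.

A token drawn at a context of positive probability is implausible with probability at most $ne^{-\Lambda}=\varepsilon/L$. So with probability at least $1-\varepsilon$ no such draw is implausible. We work on this event.

The initial gap has $T=L-1$ and $P^T(u,v)\ge e^{-\Lambda}$. By (10), $1+\rho_{1/T}(u,v)\le8\Lambda$. Then (7) gives $1+\rho_{\Phi_0/T}(u,v)\le\Phi_0$. Applying (7) again at $\sigma=A\Phi_0/T\le1$ gives $(1+\sigma)\psi'_\sigma(u,v)\le T$. By (9), the initial gap is $\Phi_0$-light.

By Lemma 10(b) and induction, every gap after $j$ cutting rounds is $\Phi_j$-light, and in particular feasible. By Lemma 10(a), every gap left after Step 2 satisfies $P^T(u,v)\ge e^{-2A\Phi_r}\ge e^{-\varepsilon^2T}$. Lemma 1 completes the proof. ∎
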